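# DURABLE COMPROMISES UNDER RIDGE TRAINING: A DEPTH SEPARATION AND A SHARP WIDTH LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear network is edited once and then left to gradient flow with ridge $\lambda$. We ask which predictors the edit can hold in place for an arbitrarily long time. For predictors sharing the teacher's singular vectors, the answer changes between two and three factors. With two factors, a direction with teacher value $b$ can be held only at $0$, $(b-\lambda)_+$, or $b$, whatever the width and factor energy. With three factors, it can be held at every $p$ with $0\le(b-p)^3p\le\lambda^3$. This condition is also necessary when the predictor and its residual are invertible. Apart from boundary cases and one exceptional value, the longest time for which a width-$h$ network can hold such a $d\times d$ predictor within $\varepsilon$ is
$$(1+o(1))\,\frac{\pi^2h}{\lambda d\log(1/\varepsilon)},$$
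as $\varepsilon\to0$ with $h/\log^2(1/\varepsilon)\to\infty$. The upper bound covers every factorization. In a two-task repair problem under small-step SGD, these results give risk thresholds that every two-factor edit violates by time 18, while three-factor edits meet them for any prescribed time.

## 1 INTRODUCTION

Anonymous (2027) asks whether one edit can keep an old and a future task risk below fixed thresholds while ridge SGD on the future task resumes. Its learner has two factors, and its thresholds accept an exact fit of the future teacher. Suppose the old threshold is tightened until that exact fit is unsafe. The edit must then place the predictor at a compromise between the tasks and make it stay there, although training never sees the old task. Which compromises can be made to stay?

Every stationary predictor of the ridge objective can be held. So can the teacher, because a large imbalance between the factors suppresses the ridge bias for a long time. We show that two factors allow only these options, direction by direction. A third factor adds a continuum.

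**The mechanism and its scope.** Consider a hidden path with a large middle weight and tiny outer weights. It contributes almost nothing to the predictor. The residual amplifies its outer weights while ridge shrinks its middle weight, so the path grows, carries part of the predictor for a while, and fades. An edit can install many paths with geometrically spaced middle weights, timed so that their sum is nearly constant. The resulting plateau need not be near any stationary predictor.

We prove that this relay is unavoidable: every long-lived edit must contain an equally dense ladder of imbalance eigenvalues. We remove the energy cap and movement budgets of the source paper, so the impossibility results apply to all initial factors. The constructions use large factor energy, which is also unavoidable.

**Results.** Theorems 3 and 4 identify the predictors that can be held at depths two and three. Theorem 4 also treats every depth when the input and output are scalar. Theorem 5 gives the optimal three-factor lifetime with its sharp constant. Corollary 6 applies these results to the rank-40 teachers of the source paper.

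## 2 OPERATIONAL FORMULATION

### 2.1 Learner and tasks

The predictor is $P_t=W_L\cdots W_1\in\mathbb R^{d\times d}$. Inputs $\mathbf x$ are uniform on the sphere of radius $\sqrt d$, and labels are $B\mathbf x$. There is no bias. The risk is $R=\frac12\|G_t\|^2$, where $G_t=B-P_t$. Matrix norms and inner products are Frobenius unless marked otherwise. For $\lambda>0$, the small-step limit of ridge SGD is
$$\dot W_j=(W_L\cdots W_{j+1})^\top G_t\,(W_{j-1}\cdots W_1)^\top-\lambda W_j. \tag{1}$$
The ridge objective decreases along (1), so solutions are global and bounded.

A target $P$ is *aligned* if orthogonal changes of input and output coordinates give
$$B=\operatorname{diag}(b_i),\quad b_i\ge0,\qquad P=\operatorname{diag}(p_i),\qquad G:=B-P=\operatorname{diag}(g_i).$$
Alignment is a condition on the target. The factors and their trajectories are unrestricted.

### 2.2 One-shot edits and holding times

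An edit chooses the initial condition of (1).

**Definition 1 (Optimal holding time).** $T_L(P;h,\varepsilon)$ is the supremum of the times $T$ for which some $L$-factor edit, with hidden widths at most $h$, satisfies $\|P_t-P\|\le\varepsilon$ throughout $[0,T]$. The supremum of the empty set is zero.

**Definition 2 (Holdable predictor).** $P$ is *holdable at depth $L$* if $\sup_hT_L(P;h,\varepsilon)=\infty$ for every $\varepsilon>0$.

The holdable set is closed. Direct sums of scalar networks evolve independently, so scalar edits can be combined to hold an aligned target.

For minibatch SGD with step $\eta$ and batch size $m$, we use the source paper's notion of capability. Thus $\mathsf V_{N,m}$ is the supremum, over a given set of edits, of the probability that both task risks remain below their thresholds at updates $0,\dots,N$.

## 3 DEPTH SEPARATION AND OPTIMAL LIFETIME

### 3.1 Which predictors can be held

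**Theorem 3 (Two factors).** *An aligned $P$ is holdable at depth two if and only if $p_i\in\{0,(b_i-\lambda)_+,b_i\}$ for every $i$.*

**Theorem 4 (Three or more factors).**

(a) *An aligned $P$ is holdable at depth three if*
$$0\le g_i^3p_i\le\lambda^3\quad\text{for every }i. \tag{2}$$
*If $P$ and $B-P$ are invertible, (2) is also necessary.*

(b) *For $d=1$ and every $L\ge3$, the value $p$ is holdable if and only if $0\le p\le b$ and $(b-p)^Lp^{L-2}\le\lambda^L$.*

For $b=1$ and $\lambda=0.1$, two factors can hold only $\{0,0.9,1\}$. Three factors can hold two intervals, approximately $[0,0.0010]$ and $[0.8963,1]$.

A balanced scalar three-factor network with $p>0$ is stationary when $gp^{1/3}=\lambda$. Condition (2) therefore says that each coordinate would be stationary under some ridge in $[0,\lambda]$. In this sense, one edit can lower the ridge coefficient by a separately chosen amount in each direction.

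### 3.2 How much time a hidden unit buys

**Theorem 5 (Sharp width law).** *Let $P$ be aligned, with $0<g_i^3p_i<\lambda^3$ for every $i$. For each $\delta\in(0,1)$ there are $C,\varepsilon_0>0$ such that, for all $h$ and all $\varepsilon<\varepsilon_0$,*
$$T_3(P;h,\varepsilon)\le(1+\delta)\frac{\pi^2h}{\lambda d\log(1/\varepsilon)}+C\log\frac1\varepsilon. \tag{3}$$
*If also $p_i\ne b_i/4$ for every $i$, then*
$$T_3(P;h,\varepsilon)\ge(1-\delta)\frac{\pi^2h}{\lambda d\log(1/\varepsilon)}-C\log\frac1\varepsilon. \tag{4}$$

The leading term depends on neither the teacher nor the target. The construction assigns about $h/d$ units to each direction. By (3), sharing units between directions cannot improve its leading constant.

### 3.3 A concrete two-task capability separation

Let $J_0=I_{20}\otimes\operatorname{diag}(1,-1)$, and obtain $J_\theta$ by conjugating each pair by a rotation through $\theta$. The source paper uses $\lambda=0.1$ and the old and future teachers
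$$B_{\rm o}=\operatorname{diag}(2I_{40}+0.01J_0,\,0_{16}),\qquad B_\theta=\operatorname{diag}(2I_{40}+0.01J_\theta,\,I_{16}).$$
Train on $B_\theta$, and let $R_{\rm o},R_{\rm f}$ be the risks for these teachers. Keep the source's future threshold and tighten its old threshold from $0.51$ to $0.49802$:
$$R_{\rm f}/16<2\times10^{-6},\qquad R_{\rm o}/16<0.49802. \tag{5}$$

**Corollary 6 (Two-task separation).** *Fix any batch size $m$.*

(a) *For every angle, every two-factor trajectory of (1) violates (5) by time $18$. For every width and every bounded set of edits, $\mathsf V_{\lfloor18/\eta\rfloor,m}\to0$ as $\eta\to0$.*

(b) *If $\sin^2\theta\le1/64$, then for every $T$ there is a three-factor edit of width $O(1+T)$ whose probability of surviving $\lfloor T/\eta\rfloor$ updates tends to one as $\eta\to0$.*

Appendix A treats two factors. Appendix B constructs the relay, Appendix C proves the matching bounds over all edits, and Appendix D proves the corollary.

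## 4 RELATED WORK

**Durability and weight decay.** The editing protocol, the capability, and the two teachers come from Anonymous (2027), which separates young and old checkpoints over 840 updates under fixed budgets. Conservation of layer imbalance is due to Arora et al. (2018) and Du et al. (2018). Its decay under ridge is also known (Ginsburg, 2020; Das et al., 2026).

Large initial weights or weak ridge can keep a network near interpolation for a long time (Lewkowycz & Gur-Ari, 2020; Lyu et al., 2024; Boursier et al., 2025). Xu et al. (2026) describe how the residual grows as the kernel decays. This known mechanism supplies the value $p_i=b_i$ in Theorem 3. Plateaus near saddle points are classical (Saxe et al., 2014). The plateaus constructed here occur at fixed ridge, away from both interpolation and stationarity. We know of no earlier characterization of them, or of a law relating their duration to width. Chizat et al. (2022) derive an infinite-dimensional limit of three-layer linear networks in a different setting, with random initialization and no ridge.

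**Borrowed tools.** Approximating power functions by geometrically spaced exponentials through Poisson summation follows Beylkin & Monzón (2010). The constant $\pi^2$ already occurs in exponential-sum approximation of $1/x$ (Braess & Hackbusch, 2005). In our problem the paths interact, and the converse must cover arbitrary matrix factors. The equation $u''=(D+2|u|^2)u$ below is the Garnier system (Garnier, 1919). Building a potential from squares of its own solutions is familiar from reflectionless potentials (Kay & Moses, 1956). The test function in Appendix C adapts an extremal function of Logan (1983).

## 5 DISCUSSION AND LIMITATIONS

Two and three linear factors of sufficient width represent the same predictors, yet differ sharply in which ones they can maintain under training.

Maintenance is expensive. In the setting of Theorem 5, a long holding time $T$ forces $\|W_2(0)\|^2\ge\frac12e^{2\lambda T}-C$ (Appendix C.2). The constructed weights are finely tuned, and no robustness to rounding is claimed. Corollary 6 fixes the edits before taking $\eta\to0$, so it gives no guarantee at the source paper's particular step size.

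Several cases remain open: non-aligned targets, necessity of (2) for singular $P$ or $B-P$ when $d>1$, the sharp lower bound at $p_i=b_i/4$, and optimal lifetimes at depth four or more.

## A THE TWO-FACTOR OBSTRUCTION

Throughout the appendices, $\varepsilon$ is sufficiently small. Constants may depend on $B,P,\lambda,L,\delta$. Unless stated otherwise, they do not depend on $\varepsilon$, the width, the horizon, or the edit.

Define
$$Y=R+\langle B,G_t\rangle,\qquad \Gamma(P_t)=\lambda^2\langle G_t,P_t\rangle-\langle G_tG_t^\top G_t,P_t\rangle,$$
and write $\operatorname{osc}$ for maximum minus minimum on $[0,T]$.

**Lemma 7 (Energy-free lifetime inequality).** *Every two-factor trajectory satisfies*
$$\int_0^T\min(t,T-t)\big(2\|\dot P_t\|^2+4\Gamma(P_t)\big)\,dt\le2\operatorname{osc}R+\lambda T\operatorname{osc}Y. \tag{6}$$

*Proof.* Put $M_1=W_1^\top W_1$ and $M_2=W_2W_2^\top$. Then
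$$\begin{aligned}
\dot P_t&=M_2G_t+G_tM_1-2\lambda P_t,\\
\dot M_1&=G_t^\top P_t+P_t^\top G_t-2\lambda M_1,\\
\dot M_2&=G_tP_t^\top+P_tG_t^\top-2\lambda M_2.
\end{aligned}\tag{7}$$
For $\mathcal E=\langle G_t,M_2G_t+G_tM_1\rangle$, these equations give
$$\dot R=-\mathcal E+2\lambda\langle G_t,P_t\rangle,$$
$$\dot{\mathcal E}=-2\langle\dot P_t,\dot P_t+2\lambda P_t\rangle+4\langle G_tG_t^\top G_t,P_t\rangle-2\lambda\mathcal E.$$
Eliminating $\mathcal E$ yields $\ddot R+2\lambda\dot Y=2\|\dot P_t\|^2+4\Gamma(P_t)$. Integrated against $\min(t,T-t)$, the left side becomes
$$R(0)-2R(T/2)+R(T)+2\lambda\Big(\int_{T/2}^TY-\int_0^{T/2}Y\Big).$$
This proves (6). ∎

*Proof of Theorem 3.* Suppose $P$ is holdable. Fix $\tau\ge1$, and take a trajectory within $\varepsilon$ of $P$ on $[0,2\tau+2]$. Constants in this proof may depend on $\tau$.

The right side of (6) is $O(\varepsilon)$. Hence $\Gamma(P)\le0$ and $\int_\tau^{\tau+1}\|\dot P_t\|^2=O(1)$. It follows that
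$$\int_\tau^{\tau+1}G_t^\top\dot P_tG_t^\top\,dt=G(P_{\tau+1}-P_\tau)G+O(\varepsilon)=O(\varepsilon).$$
The matrices $X_2=G_t^\top M_2G_t$ and $X_1=G_tM_1G_t^\top$ are positive semidefinite. Their traces sum to $\mathcal E$, whose integral is bounded by the formula for $\dot R$. Substituting (7) into the last display gives, whenever $g_i\ne0$,
$$\int_\tau^{\tau+1}(X_1+X_2)_{ii}\,dt=2\lambda g_ip_i+O(\varepsilon).$$
In particular $g_ip_i\ge0$. Equation (7) also gives
$$M_1,M_2\succeq(1-e^{-2\lambda t})GP/\lambda-C\varepsilon I.$$
Insert this bound, let $\varepsilon\to0$, and then let $\tau\to\infty$. We obtain $g_ip_i(\lambda^2-g_i^2)\ge0$ for every $i$. These numbers sum to $\Gamma(P)\le0$, so all vanish. If $g_ip_i\ne0$, both numbers are positive because $g_i+p_i\ge0$, and hence $g_i=\lambda$. This proves necessity.

The scalar values $0$ and $(b-\lambda)_+$ are stationary. For $p=b$, choose $w_1w_2=b$ and $w_1^2-w_2^2=K$. The imbalance at time $t$ is $Ke^{-2\lambda t}$, and the residual obeys
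$$\dot g_t=-(w_1^2+w_2^2+2\lambda)g_t+2\lambda b.$$
Thus $0\le g_t\le2\lambda be^{2\lambda T}/K$ on $[0,T]$. Take $K$ large and form direct sums. ∎

## B CONSTRUCTION OF THE RELAY

**Proposition 8 (Scalar relay).** *Let $d=1$, $L\ge3$, and $0<p<b$. Suppose*
$$\alpha:=\frac{(b-p)^Lp^{L-2}}{\lambda^L}<1,\qquad p\ne\frac{L-2}{2L-2}\,b.$$
*Fix $\delta\in(0,1)$ and put $\Delta=(1-\delta)\pi^2/\log(1/\varepsilon)$. Then, for every $n$,*
$$T_L(p;n+2,C\varepsilon)\ge n\Delta/\lambda-C\log(1/\varepsilon).$$

We first construct a gradient curve of the three-factor product along which that product is close to $\alpha x^{-3}$, where $x$ is the curve parameter. A rescaling and a change of time then turn the curve into a solution of (1).

### B.1 The profile of one path

Choose $\ell\in(0,1)$ with $\ell(\ell+1)=2\alpha$. Let
$$k_\ell(z)=\sqrt{2z/\pi}\,K_{\ell+1/2}(z),$$
where $K_\nu$ is the modified Bessel function. The function $k_\ell$ is positive and solves
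$$k_\ell''=\big(1+\ell(\ell+1)z^{-2}\big)k_\ell. \tag{8}$$
Both $k_\ell$ and $-k_\ell'$ are asymptotic to $e^{-z}$ at infinity. Both $k_\ell$ and $zk_\ell'$ are $O(z^{-\ell})$ at zero.

Since $\ell<1$, we can normalize
$$\Phi(s)=c_\ell\,z^2k_\ell(z)^2,\qquad z=e^{-s},$$
to have integral one. For $\operatorname{Re}w>2\nu\ge0$, Gradshteyn & Ryzhik (2007, 6.576.4) give
$$\int_0^\infty z^{w-1}K_\nu(z)^2dz=\frac{2^{w-3}}{\Gamma(w)}\,\Gamma(\tfrac w2)^2\,\Gamma(\tfrac w2+\nu)\,\Gamma(\tfrac w2-\nu),$$
where $\Gamma$ is Euler's function. Taking $w=3+i\xi$ shows that $\widehat\Phi$ has no real zeros. Stirling's formula gives $|\widehat\Phi(\xi)|\le C(1+|\xi|)^{3/2}e^{-\pi|\xi|/2}$. Since $e^{-\pi^2/\Delta}=\varepsilon^{1/(1-\delta)}$, Poisson summation yields, uniformly in $s$,
$$\Delta\sum_{j\in\mathbb Z}\Phi(s-j\Delta)=1+o(\varepsilon),\qquad \Delta\sum_{j\in\mathbb Z}\Phi'(s-j\Delta)=o(\varepsilon). \tag{9}$$

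Fix $\ell_1\in(\ell,1)$ and set $\gamma=2-2\ell_1$. From now on $x=e^{-s}$ and $\kappa_j=e^{j\Delta}$. A prime denotes differentiation with respect to a function's own argument.

**Lemma 9 (Perturbed profiles).** *Let $q$ be measurable, with $|x^2q(x)/(2\alpha)-1|\le\varepsilon$ on $(0,\infty)$. For $j\ge1$, let $f_j''=(\kappa_j^2+q)f_j$ with $f_j(x)\sim e^{-\kappa_jx}$ at infinity. Put $\Psi_j(s)=c_\ell(\kappa_jx)^2f_j(x)^2$. Then*
$$|\Psi_j(s)-\Phi(s-j\Delta)|+|\Psi_j'(s)-\Phi'(s-j\Delta)|\le C\varepsilon e^{-\gamma|s-j\Delta|}.$$

*Proof.* Iterate the Volterra equation
$$f_j(x)=e^{-\kappa_jx}+\int_x^\infty\frac{\sinh\kappa_j(y-x)}{\kappa_j}\,q(y)f_j(y)\,dy.$$
The series converges because $\int_x^\infty q<\infty$. Its $i$th term, for either $f_j$ or $-f_j'$, is positive, increasing in $q$, and homogeneous of degree $i$ in $q$.

Define $\varepsilon_1$ by $2\alpha(1+\varepsilon_1)=\ell_1(\ell_1+1)$. For $\varepsilon\le\varepsilon_1$, convexity gives $|(1\pm\varepsilon)^i-1|\le(\varepsilon/\varepsilon_1)(1+\varepsilon_1)^i$. Thus, at $z=\kappa_jx$,
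$$|f_j-k_\ell(z)|\le C\varepsilon k_{\ell_1}(z),\qquad |f_j'/\kappa_j-k_\ell'(z)|\le C\varepsilon|k_{\ell_1}'(z)|.$$
The same comparison bounds $f_j,k_\ell$ by $k_{\ell_1}$, and their scaled derivatives by $|k_{\ell_1}'|$. The quantity in the lemma is therefore at most
$$C\varepsilon\big(z^2k_{\ell_1}^2+z^3k_{\ell_1}|k_{\ell_1}'|\big)\le C\varepsilon\min(z,1/z)^\gamma.\qquad∎$$

### B.2 Proof of Proposition 8

Set $\Lambda=2\gamma^{-1}\log(1/\varepsilon)$ and $J=[0,n\Delta-\Lambda]$. We may assume that $n\Delta$ exceeds a large constant times $\log(1/\varepsilon)$, since otherwise the claim is trivial.

For $r\in C(J)$ with $\|r\|_\infty\le\varepsilon$, extend $r$ by zero and put $q(x)=2\alpha x^{-2}(1+r(s))$.

**Step 1: weights that cancel the perturbation.** Define
$$E(s)=\Delta\sum_{j=1}^n\big(\Psi_j(s)-\Phi(s-j\Delta)\big).$$
Lemma 9 gives $|E|+|E'|\le C_0\varepsilon$ on $\mathbb R$. Fix a real Schwartz function $\varrho$ with compactly supported Fourier transform, such that
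$$\int\varrho=1,\qquad C_0\int|s\varrho(s)|\,ds\le\tfrac14.$$
The second condition is obtained by dilation. It implies $|E-\varrho*E|\le\varepsilon/4$. Since $\widehat\Phi$ is smooth and has no real zeros, there is a real Schwartz function $\chi$ with $\Phi*\chi=\varrho$. Both functions are independent of $\varepsilon,n,r$.

Set
$$w_j=1-(\chi*E)(j\Delta)=1+O(\varepsilon),\qquad F=\Delta\sum_{j=1}^nw_j\Psi_j\ge0.$$
Then
$$F(s)=\Delta\sum_{j=1}^n\Phi(s-j\Delta)+E(s)-\Delta\sum_{j=1}^n(\chi*E)(j\Delta)\,\Phi(s-j\Delta)+O(\varepsilon^2).$$
For $s\in[\Lambda,n\Delta-\Lambda]$, extending either sum to $\mathbb Z$ changes it by $O(\varepsilon^2)$. The first is then $1+o(\varepsilon)$ by (9). The second is a Riemann sum for $\varrho*E$. Its integrand has total variation $O(\varepsilon)$, so its error is $O(\Delta\varepsilon)=o(\varepsilon)$. Using also the derivative bounds in (9) and Lemma 9, we obtain
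$$|F-1|\le\varepsilon/2,\qquad |F'|\le C\varepsilon\qquad\text{on }[\Lambda,n\Delta-\Lambda]. \tag{10}$$

**Step 2: a self-consistent potential.** Let $f_0''=qf_0$, with $f_0=x^{-\ell}$ for $x\ge1$. Comparing Volterra equations started at $x=1$ gives
$$1\le f_0\le x^{-\ell_1},\qquad 0\le-f_0'\le x^{-\ell_1-1}\qquad(0<x\le1).$$
Put $Z(s)=2e^{2\Lambda}x^2f_0(x)^2$. Then $Z\ge2$ for all $s\le\Lambda$. Also $Z+|Z'|\le\varepsilon/2$ for $s\ge\Lambda'$, where $\Lambda\le\Lambda'=O(\log(1/\varepsilon))$.

By (10), the map
$$r\longmapsto\min\{F+Z-1,\varepsilon\}\big|_J$$
preserves the closed $\varepsilon$-ball of $C(J)$. The Volterra series show that it is continuous. Its image is uniformly Lipschitz for fixed $n,\varepsilon$, hence relatively compact. Schauder's theorem gives a fixed point.

At this fixed point, define $u(x)\in\mathbb R^{n+1}$ by
$$u_0=\sqrt{2\alpha}\,e^\Lambda f_0,\qquad u_j=\sqrt{\alpha\Delta w_jc_\ell}\;\kappa_jf_j\quad(1\le j\le n),$$
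and let $D=\operatorname{diag}(0,\kappa_1^2,\dots,\kappa_n^2)$. Then
$$u''=(D+q)u,\qquad x^2|u|^2=\alpha(F+Z).$$
Write $x_0=e^{-(n\Delta-\Lambda)}$ and $x_1=e^{-\Lambda'}$. The fixed-point equation, together with $Z\ge2$ for $s<0$, gives $q\le2|u|^2$ on $[x_0,\infty)$. Equality holds on $[x_0,x_1]$. On this last interval,
$$|u|^2=\alpha x^{-2}(1+O(\varepsilon)),\qquad -\tfrac12(|u|^2)'=\alpha x^{-3}(1+O(\varepsilon)). \tag{11}$$

**Step 3: realization by real factors.** Put $\omega_j=u_0u_j'-u_0'u_j$, so that $\omega_j'=\kappa_j^2u_0u_j$. The function
$$H=u_0^2|u|^2-(u_0')^2-\sum_{j=1}^n\omega_j^2/\kappa_j^2$$
satisfies $H'=2u_0u_0'(2|u|^2-q)\le0$ almost everywhere on $[x_0,\infty)$. It tends to zero at infinity, so $H\ge0$ there.

At $x=x_1$, define
$$W=[\,u,\ \kappa_1e_1,\dots,\kappa_ne_n,\ 0\,],\qquad v=-\frac1{u_0}\Big(u_0',\ \frac{\omega_1}{\kappa_1},\dots,\frac{\omega_n}{\kappa_n},\ \sqrt H\Big)^\top,$$
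where $e_0,\dots,e_n$ is the standard basis. Direct substitution gives
$$Wv=-u',\qquad |v|^2=|u|^2,\qquad WW^\top-uu^\top=D.$$
Solve
$$u'=-Wv,\qquad v'=-W^\top u,\qquad W'=-uv^\top \tag{12}$$
from these data. This system conserves $WW^\top-uu^\top$ and $|v|^2-|u|^2$. Its first component therefore solves $u''=(D+2|u|^2)u$, and by uniqueness it agrees with the function from Step 2. The conserved quantities bound $W$ and $v$, so the solution exists on all of $[x_0,x_1]$. Its product is $u^\top Wv=-\frac12(|u|^2)'$.

**Step 4: return to training time.** Append $L-3$ scalar layers, each equal to $|u|$. Call the resulting parameter curve $\zeta(x)$, and let $\Pi$ be the product map. By (11) and (12),
$$\zeta'=-|u|^{3-L}\nabla\Pi(\zeta),\qquad \Pi(\zeta)=\alpha^{(L-1)/2}x^{-L}(1+O(\varepsilon)).$$
Let $\mu(t)=\mu_0e^{-\lambda t}$ with $\mu_0>0$. By homogeneity, $\mu(t)\zeta(x(t))$ solves (1) whenever
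$$\dot x=-(b-P_t)\,\mu^{L-2}|u|^{L-3},\qquad P_t=\mu^L\Pi(\zeta(x)).$$
Set $\bar p=\alpha^{(L-1)/2}(\mu/x)^L$. Then $P_t=\bar p(1+O(\varepsilon))$, and for $\bar p$ near $p$,
$$\frac1{L\bar p}\frac{d\bar p}{dt}=\alpha^{-1/L}(b-\bar p)\,\bar p^{\,1-2/L}-\lambda+O(\varepsilon).$$
The main term vanishes at $\bar p=p$. Its derivative there is nonzero because $p\ne(L-2)b/(2L-2)$.

If that derivative is negative, an interval $[p-C\varepsilon,p+C\varepsilon]$ is forward invariant. Start at $x=x_1$ and choose $\mu_0$ so that $\bar p=p$. If the derivative is positive, such an interval is backward invariant. Start instead at $x=x_0$, $\bar p=p$, and solve backward.

In either case we obtain a trajectory of (1) on which $x$ runs from $x_1$ to $x_0$ and $|P_t-p|\le C\varepsilon$. The definition of $\bar p$ shows that its duration satisfies
$$\lambda T=\log(x_1/x_0)+O(\varepsilon)=n\Delta-\Lambda-\Lambda'+O(\varepsilon).$$
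Its initial point is the required edit. ∎

### B.3 Consequences

For (4), take a direct sum of $d$ relays with $n=\lfloor h/d\rfloor-2$, and adjust $\varepsilon$ and $\delta$ by constant factors.

Sufficiency in Theorem 4 follows coordinate by coordinate. Proposition 8 covers $0<\alpha<1$ apart from its excluded value. That value and $p=b>0$ follow by closedness. The remaining cases, $p=0$ and $\alpha=1$, are stationary.

## C BOUNDS OVER ALL EDITS

### C.1 Necessity of the threshold

For three factors write $u=W_3^\top$, $W=W_2$, $v=W_1$, and $y=Wv$. Put $U=u^\top u$ and $V=v^\top v$. Subscripts on $u,v,y$ now denote columns. The flow is
$$\dot u=yG_t^\top-\lambda u,\qquad \dot v=W^\top uG_t-\lambda v,\qquad \dot W=uG_tv^\top-\lambda W. \tag{13}$$

**Lemma 10 (Bounds independent of the edit).** *Let $P$ be aligned, with $P$ and $G$ invertible. If $\|P_t-P\|\le\varepsilon$ on $[0,T]$, then*
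$$\int_t^{t+1}\big(\|y\|^2+\|W^\top u\|^2\big)\le C\qquad(0\le t\le T-1),$$
$$U,V=GP/\lambda+O(\varepsilon+e^{-2\lambda t})\qquad(1\le t\le T).$$

*Proof.* We have
$$\dot R=-\|yG_t^\top\|^2-\|W^\top uG_t\|^2-\|uG_tv^\top\|^2+3\lambda\langle G_t,P_t\rangle.$$
Since $G_t^{-1}$ is bounded, integration proves the first claim. It also gives a time in $[0,1]$ at which $y$, $W^\top u$, and $uG_tv^\top$ are all bounded. The identities
$$(uG_tv^\top)(W^\top u)=uG_tP_t^\top,\qquad (uG_tv^\top)^\top y=vG_t^\top P_t$$
bound $u$ and $v$ at that time. From there, integrate
$$\dot U=G_tP_t^\top+P_tG_t^\top-2\lambda U,\qquad \dot V=G_t^\top P_t+P_t^\top G_t-2\lambda V.\qquad∎$$

*Proof of necessity in Theorem 4.* For (a), Lemma 10 and $U\succeq0$ force $g_ip_i>0$. Hence $g_i,p_i>0$. By (13),
$$\dot P_t=G_ty^\top y+UG_tV+u^\top WW^\top uG_t-3\lambda P_t.$$
Cauchy–Schwarz gives $|y_i|^2\ge(P_t)_{ii}^2/U_{ii}$ and $|W^\top u_i|^2\ge(P_t)_{ii}^2/V_{ii}$. Integrate the $(i,i)$ entry over $[t,t+1]$, apply Lemma 10, and let $\varepsilon\to0$ and $t\to\infty$. The result is
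$$0\ge2\lambda p_i+g_i^3p_i^2/\lambda^2-3\lambda p_i,$$
which gives (2).

For (b), the scalar predictor satisfies $\dot P_t=(b-P_t)\mathcal K-L\lambda P_t$, where
$$\mathcal K=\sum_{j=1}^L|W_L\cdots W_{j+1}|^2\,|W_{j-1}\cdots W_1|^2.$$
By Cauchy–Schwarz, the product of these $L$ summands is at least $|P_t|^{2L-2}$. Hence $\mathcal K\ge L|P_t|^{2-2/L}$. Near any $p$ excluded by (b), $\dot P_t$ therefore has a fixed sign and is bounded away from zero, uniformly over all factors. ∎

### C.2 Every durable edit contains a ladder

Assume $0<g_i^3p_i<\lambda^3$ for all $i$, and $\|P_t-P\|\le\varepsilon$ on $[0,T]$. We may assume $T\ge C\log(1/\varepsilon)$. By Lemma 10, for a suitable constant $C_1$ the shifted imbalance
$$D_t=WW^\top-uu^\top+C_1e^{-2\lambda t}I$$
is positive definite at $t=1$. Equation (13) gives $D_t=e^{-2\lambda t}D_0$, so it is positive definite at all times.

**Proposition 11 (Spectral density).** *Fix $\delta\in(0,1)$ and put*
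$$\Omega=(1-\delta)\tfrac2\pi\log(1/\varepsilon),\qquad a=(1+\delta)\pi/\Omega.$$
*There is $t_2=O(\log(1/\varepsilon))$ such that, at every $t\in[t_2,T]$, the matrix $\frac12\log D_t$ has at least $d$ eigenvalues in $(-a,a)$.*

*Proof.* **Step 1: an exact continuum relay.** By Lemma 10, choose $t_1=O(\log(1/\varepsilon))$ with $e^{-2\lambda t_1}\le\varepsilon$ and $\|y(t_1)\|\le C$. Equation (13) gives
$$\dot y=(WW^\top-uu^\top)uG_t+u(UG_t+G_tV)-2\lambda y.$$
Put $c_i=2g_i^2p_i/\lambda$. For $t\ge t_1$,
$$\begin{aligned}
\dot u_i&=-\lambda u_i+g_iy_i+y\,O(\varepsilon),\\
\dot y_i&=(c_i+g_iD_t)u_i-2\lambda y_i+D_tu\,O(\varepsilon)+u\,O(\varepsilon),
\end{aligned}\tag{14}$$
where each $O(\varepsilon)$ is a vector in $\mathbb R^d$.

The system without error terms has an explicit solution in $L^2(\mathbb R,d\sigma)^d$. Choose $\ell_i\in(0,1)$ with $\ell_i(\ell_i+1)=2g_i^3p_i/\lambda^3$. Let $\phi_i(\sigma)$ be the positive multiple of $zk_{\ell_i}(z)$, at $z=g_ie^\sigma/\lambda$, for which $\int\phi_i^2=g_ip_i/\lambda$. Define
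$$D_t^*=\text{multiplication by }e^{2(\sigma-\lambda t)},\qquad u_i^*=\phi_i(\sigma-\lambda t)e_i,\qquad y_i^*=(\dot u_i^*+\lambda u_i^*)/g_i.$$
Equation (8) verifies (14) without errors. The norm of $u_i^*$ is constant, so $u^{*\top}u^*=GP/\lambda$ and $u^{*\top}y^*=P$.

**Step 2: comparison of resolvents.** Let $\omega(t)=\omega_0e^{-\lambda t}$ for any $\omega_0>0$, and put $\bar\omega=\max(1,\omega)$. The matrix
$$Q=\omega^2(D_t+\omega^2)^{-1}$$
is independent of time. It satisfies $0\preceq Q\preceq I$ and $D_tQ=\omega^2(I-Q)$. Fix $i,j$ and consider the $2\times2$ matrix $S=[u_i,y_i]^\top Q\,[u_j,y_j]$. From (14),
$$\dot S=A_iS+SA_j^\top+\omega^2\begin{pmatrix}0&g_jU_{ij}\\g_iU_{ij}&g_i(P_t)_{ij}+g_j(P_t)_{ji}\end{pmatrix}+\text{error},$$
where
$$A_i=\begin{pmatrix}-\lambda&g_i\\c_i-g_i\omega^2&-2\lambda\end{pmatrix}.$$
The corresponding continuum matrix $S^*$ obeys the same equation, with its own Gram matrices and no error. Thus $X=S-S^*$ satisfies $\dot X=A_iX+XA_j^\top+\mathcal R$. Since $u$ is bounded and $\|D_tQ\|_{\rm op}\le\omega^2$,
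$$|\mathcal R_{11}|\le C\varepsilon\|y\|,\qquad |\mathcal R_{12}|+|\mathcal R_{21}|\le C\varepsilon(\bar\omega^2+\|y\|^2),\qquad |\mathcal R_{22}|\le C\varepsilon\bar\omega^2(1+\|y\|).$$
Use the norm $\|X\|_t=\|\operatorname{diag}(1,\bar\omega^{-1})X\operatorname{diag}(1,\bar\omega^{-1})\|$. Then
$$\|\mathcal R\|_t\le C\varepsilon\bar\omega(1+\|y\|^2),\qquad \|X(t_1)\|_{t_1}\le C.$$

Consider the homogeneous equation $\dot\xi=A_i\xi$. While $\omega\ge1$, the quantity $\mathcal N=\xi_1^2+\xi_2^2/\omega^2$ satisfies
$$\dot{\mathcal N}=-2\lambda\mathcal N+2c_i\xi_1\xi_2/\omega^2\le(-2\lambda+c_i/\omega)\mathcal N,$$
and $\int\omega^{-1}dt\le1/\lambda$ over this regime.

While $\omega\le1$, the matrix $A_i$ differs from its value at $\omega=0$ by a term of bounded integral. That constant matrix has trace $-3\lambda$ and determinant $2\lambda^2(1-g_i^3p_i/\lambda^3)>0$. Solutions therefore decay exponentially in this regime too.

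Combining the regimes, the propagator for $X$ from time $t'$ to time $t\ge t'$ has norm at most
$$C\,\frac{\bar\omega(t)}{\bar\omega(t')}\,e^{-c(t-t')}$$
for some $c>0$, uniformly in $\omega_0$. Duhamel's formula and Lemma 10 give $\|X(t)\|_t\le C\varepsilon\bar\omega(t)$ for $t\ge t_2:=t_1+c^{-1}\log(1/\varepsilon)$.

Take the upper-left entry for every pair $i,j$. Since $\omega_0$ was arbitrary, for all $s\in\mathbb R$ and $t\in[t_2,T]$ we obtain
$$\Big\|u^\top(I+e^{-2s}D_t)^{-1}u-\operatorname{diag}\Big(\int\frac{\phi_i(\sigma)^2\,d\sigma}{1+e^{2(\sigma-s)}}\Big)\Big\|\le C\varepsilon(1+e^s). \tag{15}$$

**Step 3: localization.** Let $\psi(s)=\cos(s/2)/(\pi^2-s^2)$. This is a multiple of the Fourier transform of $\cos(\pi\xi)\mathbf 1_{|\xi|\le1/2}$. Plancherel's theorem gives $\int s^2\psi^2=\pi^2\int\psi^2$. Hence the entire function
$$F_0(s)=\big((1+\delta)^2\pi^2-s^2\big)\psi(s)^2$$
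has positive integral over $\mathbb R$. It also satisfies $|F_0(s)|\le Ce^{|\operatorname{Im}s|}$.

Put $f(s)=F_0(\Omega s)e^{-s^2}$. On the real line, $f\le0$ outside $(-a,a)$. Dominated convergence gives
$$\Omega\int f\phi_i^2\longrightarrow\phi_i(0)^2\int F_0>0\qquad(\varepsilon\to0). \tag{16}$$

For real $\sigma$, apply the residue theorem to $f(w)/(1-e^{2(\sigma-w)})$ on the strip $|\operatorname{Im}w|\le\pi/2$. Its only possible pole is $w=\sigma$, with residue $f(\sigma)/2$. Therefore
$$f(\sigma)=\frac1{\pi\mathrm i}\int_{\mathbb R}\frac{f(s-\mathrm i\pi/2)-f(s+\mathrm i\pi/2)}{1+e^{2(\sigma-s)}}\,ds.$$
The numerator has modulus at most $Ce^{\pi\Omega/2}e^{-s^2}$. Combining this formula with (15) yields
$$\Big\|u^\top f(\tfrac12\log D_t)\,u-\operatorname{diag}\Big(\int f\phi_i^2\Big)\Big\|\le C\varepsilon e^{\pi\Omega/2}=C\varepsilon^\delta=o(1/\Omega).$$
By (16), the $d\times d$ matrix $u^\top f(\frac12\log D_t)u$ is positive definite. Thus $f(\frac12\log D_t)$ has at least $d$ positive eigenvalues. The corresponding eigenvalues of $\frac12\log D_t$ lie in $(-a,a)$. ∎

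*Proof of (3).* The matrix $\frac12\log D_t$ has at most $h$ eigenvalues, all decreasing at speed $\lambda$. Each spends at most $2a/\lambda$ time in $(-a,a)$. Proposition 11 gives
$$d(T-t_2)\le\frac{2ah}{\lambda}=\frac{1+\delta}{1-\delta}\cdot\frac{\pi^2h}{\lambda\log(1/\varepsilon)}.$$
Adjusting $\delta$ completes the proof of Theorem 5. ∎

The proposition also gives $\|D_0\|_{\rm op}\ge e^{2\lambda T-2a}$ when $T\ge t_2$. Hence $\|W_2(0)\|^2\ge\frac12e^{2\lambda T}-C_1$, as stated in Section 5.

## D THE TWO-TASK SEPARATION

*Proof of Corollary 6.* **Two factors.** Suppose the non-strict versions of (5) hold on $[0,T]$. Let $G_{11},G_{22}$ be the diagonal blocks of $G_t=B_\theta-P_t$, of sizes $40$ and $16$. Future safety gives $\|G_t\|\le0.008$. Old safety gives
$$8-\operatorname{tr}G_{22}\le\tfrac12\|I_{16}-G_{22}\|^2\le16(0.49802).$$
Thus $0.03168\le\operatorname{tr}G_{22}\le0.032$. It follows that $\|G_{22}\|\ge0.00792$ and $\|G_{11}\|\le0.00113$. The upper block of $B_\theta$ has norm $\sqrt{160.004}<12.65$, so
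$$0.01738\le\langle B_\theta,G_t\rangle\le0.0463.$$
Using $\|P_t\|_{\rm op}\le2.02$, we get
$$\Gamma(P_t)\ge0.01(0.01738-0.008^2)-2.02(0.008)^3>1.7\times10^{-4}.$$
Also $\operatorname{osc}R\le3.2\times10^{-5}$ and $\operatorname{osc}Y\le0.029$. Lemma 7 now requires
$$1.7\times10^{-4}\,T^2\le6.4\times10^{-5}+0.0029\,T,$$
which fails at $T=18$. Every trajectory therefore strictly exceeds a threshold by that time. At fixed width, compactness makes the maximal excess uniformly positive over any bounded set of edits.

**Three factors.** The target $P=B_\theta-\operatorname{diag}(0,\,0.001995\,I_{16})$ is aligned and satisfies (2). For $\sin^2\theta\le1/64$, its risks obey
$$R_{\rm f}/16=\tfrac12(0.001995)^2<2\times10^{-6},$$
$$R_{\rm o}/16=\tfrac12(0.998005)^2+0.0005\sin^2\theta<0.498015.$$
Slightly decrease its first 40 singular values. It remains strictly safe and now meets all the hypotheses of Theorem 5. For a small fixed $\varepsilon$, (4) gives an edit of width $O(1+T)$ whose trajectory is strictly safe on $[0,T]$.

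**Transfer to SGD.** Fix a width, a horizon $T$, and a bounded set of edits. Their flows remain in a common ball. On a slightly larger ball, the population gradient is Lipschitz, and the minibatch gradients are bounded and unbiased. Stop SGD when it leaves the larger ball. Its accumulated noise through $\lfloor T/\eta\rfloor$ updates is a martingale with second moment $O(\eta)$, where the constant now depends on the fixed data.

Doob's inequality and the discrete Grönwall inequality show that SGD converges to (1) in probability, uniformly in time and over the edits. The strict margins established above give both capability limits. ∎
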